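\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fa}{\mathit{amfvs}}
\newcommand{\win}{\mathit{win}}

\begin{document}

\begin{center}
{\large\bf Min Acyclic Feedback Vertex Sets in Reducible Flow Graphs\\
and in Digraphs of Directed Treewidth One}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
An acyclic feedback vertex set must meet every cycle of a digraph and contain none. We ask
whether these two requirements admit a common min-max theorem on reducible flow graphs. We show
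that they do, even on the larger class of {\em arboreal} digraphs, whose cycles are subtrees of
a tree on the same vertex set. These are the digraphs of directed treewidth at most one.

For an arboreal digraph with $n$ vertices and any $k\geq 2$, we prove that: 1) a partition into
$k$ acyclic sets which is optimal for given vertex-color costs can be found with $kn$ minimum
cost circulations, 2) the natural linear system for these partitions is totally dual integral,
and 3) its polytope has the integer decomposition property. In particular, a minimum acyclic
feedback vertex set of an arboreal digraph can be found in polynomial time. The main tool is an
auction which, on any hypertree, sets prices on the vertices so that the colors can be optimized
separately.

Finally, we give two limits. If each color may have its own family of forbidden cycles, such
prices are guaranteed on no larger class of digraphs closed under butterfly minors. And adding a
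single arc to a reducible flow graph makes the minimum acyclic feedback vertex set NP-hard to
approximate within $n^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a digraph. A set $S\subseteq V$ meeting all the cycles of $G$ is a {\em feedback
vertex set} (FVS), and it is an {\em acyclic} FVS if moreover $G[S]$ has no cycle. Following
Rusu~\cite{Rusu}, we call {\sc MFVS} the search for a minimum FVS, {\sc Acyclic FVS} the search
for an acyclic FVS, and {\sc Acyclic MFVS} the search for a minimum acyclic FVS.

{\sc MFVS} is well understood on reducible flow graphs, which model the control flow of structured
programs. Frank and Gy\'arf\'as~\cite{FG} proved that the minimum size of a FVS in such a graph
equals the maximum number of disjoint cycles, and Shamir~\cite{Shamir} gave a linear algorithm.
Weighted and arc versions are due to Ramachandran~\cite{Ram1,Ram2} and to Chen and
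Zang~\cite{CZ}, and Xiao~\cite{Xiao} obtained a packing theorem for feedback arc sets. Guenin and
Thomas~\cite{GT} characterized the digraphs all of whose subgraphs satisfy the Frank--Gy\'arf\'as
equality. None of these results constrains the graph induced by the solution.

{\sc Acyclic FVS} is NP-complete even when two vertices meet all the cycles~\cite{HLM}. A solution
always exists in reducible flow graphs~\cite{Rusu}, and more generally in non-even
digraphs~\cite{MSW}, but these results do not optimize it. {\sc Acyclic MFVS} was introduced
in~\cite{Rusu}, with an example of a reducible flow graph on which Shamir's algorithm returns a
set containing a cycle, while the algorithm for {\sc Acyclic FVS} returns a set which is not
minimum. The cost of acyclicity is in fact unbounded on this class (Example~\ref{ex:flower}).

This suggests the following question, which we have not seen asked. {\em Is there a
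Frank--Gy\'arf\'as theorem for acyclic feedback vertex sets?} More ambitiously, is the convex hull
of the acyclic FVS of a reducible flow graph described by the obvious inequalities
\begin{equation}\label{eq:two}
0\leq x(v)\leq 1\quad (v\in V),\qquad 1\leq \sum_{v\in C}x(v)\leq |C|-1\quad (C \hbox{ a cycle})\ ?
\end{equation}
Such two-sided systems are integral for balanced hypergraphs, by a theorem of Conforti and
Cornu\'ejols~\cite{CC}. This is the closest polyhedral result we know, and it does not cover
reducible flow graphs (Remark~\ref{rmk:balanced}).

In this paper we answer both questions positively. We call a digraph {\em arboreal} if its cycles
are subtrees of some tree on $V$. Reducible flow graphs are arboreal, and
Wiederrecht~\cite{Wie} showed that arboreal digraphs are exactly the digraphs of directed
treewidth at most one. Our results hold for this whole class, for any number $k\geq 2$ of acyclic
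color classes, and for arbitrary integer costs. They compare with the earlier ones as follows.

\begin{center}\small
\begin{tabular}{l|l|l}
 & One acyclic set, & Partition into $k$ acyclic sets,\\
 & reducible flow graphs & arboreal digraphs\\ \hline
polynomial algorithm & \cite{Shamir,Ram1} & Theorem~\ref{thm:algo}\\
min-max theorem & \cite{FG,Ram2} & Theorem~\ref{thm:tdi}, Corollary~\ref{cor:minmax}\\
integer decomposition & \cite{Xiao} (for arcs) & Theorem~\ref{thm:idp}
\end{tabular}
\end{center}

\noindent The first two lines come from a statement on arbitrary hypertrees
(Theorem~\ref{thm:auction}), which reduces optimal coloring to weighted hitting set.

Section~\ref{sect:def} contains the definitions. Section~\ref{sect:auction} proves the theorem on
hypertrees, and Section~\ref{sect:class} applies it to arboreal digraphs. Section~\ref{sect:hard}
shows that neither the method nor the polynomial algorithm can be pushed much further.
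Section~\ref{sect:concl} concludes.

\section{Definitions and notations}\label{sect:def}

Digraphs have $n$ vertices, $m$ arcs, no loops and no multiple arcs. Opposite arcs are allowed and
form a {\em digon}; a digraph without digons is {\em oriented}. Cycles are directed, and are often
identified with their vertex sets. For a function $f$ and a set $X$ we write
$f(X)=\sum_{u\in X}f(u)$. The minimum size of an acyclic FVS is $\fa(G)$. For a multiset $\cC$ of
cycles, $d_\cC(v)$ is the number of its members containing $v$. A {\em $k$-dicoloring} is a
partition $(V_1,\ldots,V_k)$ of $V$ into possibly empty sets inducing acyclic graphs.
\bigskip

\noindent{\sc Max Dicoloring}\\
{\bf Input:} A digraph $G$, an integer $k\geq 2$, and values $a_1,\ldots,a_k:V\to\mathbb{Z}$.\\
{\bf Output:} A $k$-dicoloring of maximum {\em value} $\sum_i a_i(V_i)$, if one exists.
\bigskip

{\sc Acyclic MFVS} is the case $k=2$, $a_1=-1$, $a_2=0$. Other choices give its weighted version,
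list dicoloring, and the extension of a partial dicoloring.

We also use a hypergraph version. Let $\HH_1,\ldots,\HH_k$ be families of subsets of $V$, {\em all
of size at least two}. A set is {\em $i$-free} if it includes no member of $\HH_i$. A partition
$(V_1,\ldots,V_k)$ of a set $X\subseteq V$ is {\em valid} if each $V_i$ is $i$-free; the vertices
of $V_i$ have {\em color} $i$.
\bigskip

\noindent{\sc Max Partition}\\
{\bf Input:} Families $\HH_1,\ldots,\HH_k$ with $k\geq 2$, and values
$a_1,\ldots,a_k:V\to\mathbb{Z}$.\\
{\bf Output:} A valid partition of $V$ of maximum value, if one exists.
\bigskip

A {\em host tree} of a family is an undirected tree $T$ on $V$ in which every member induces a
connected subgraph. A family with a host tree is a {\em hypertree}. Thus $G$ is arboreal when its
cycles have a host tree, whose edges need not be arcs of $G$.

We root $T$ at an arbitrary vertex $r$. The father of $v\neq r$ is $p(v)$, the set formed by $v$
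and its descendants is $T_v$, and $T_v^-=T_v\setminus\{v\}$. We constantly use the following
consequence of the definition:
\medskip

(H) {\em A member that meets both $T_v$ and $V\setminus T_v$ contains $v$ and $p(v)$.}

\section{From Max Partition to Weighted Hitting Set}\label{sect:auction}

Given {\em prices} $\lambda(u)$ on the vertices, the {\em gain} of color $i$ on a set $I$ is
$g_i(I)=a_i(I)-\lambda(I)$. For $X\subseteq V$, let
$$W_i(X)=\max\{g_i(I)\,|\, I\subseteq X,\ I \hbox{ is $i$-free}\},\qquad
\Phi(X)=\lambda(X)+\sum_{i=1}^k W_i(X).$$
Whatever the prices, every valid partition of $X$ satisfies
\begin{equation}\label{eq:weak}
\sum_i a_i(V_i)=\lambda(X)+\sum_i g_i(V_i)\leq \Phi(X).
\end{equation}
We look for prices giving equality when $X=V$. They are known in economics as competitive
equilibrium prices~\cite{BM}, and they play the role of Frank's weight splitting in matroid
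intersection~\cite{Frank}. In general they do not exist.

In the rest of this section, $\HH_1,\ldots,\HH_k$ have a common host tree $T$.
Algorithm~\ref{algo} sells the vertices one by one, from the leaves to the root. Each color bids
what the new vertex would add to its best gain. As in Vickrey's auction~\cite{Vickrey}, the price
is the second highest bid. Winning a vertex does not fix its final color: the algorithm keeps a
partition $\Pi(v,i)$ of $T_v$ for each possible color $i$ of $v$.

\begin{algorithm}[ht]
\caption{Auction}\label{algo}
\begin{algorithmic}[1]
\REQUIRE An instance of {\sc Max Partition} and a common host tree $T$ with root $r$.
\ENSURE A valid partition of $V$, and prices $\lambda$.
\FOR{each $v\in V$, children before fathers}
\FOR{$i=1,\ldots,k$}
\STATE $J\leftarrow$ a subset of $T_v^-$ maximizing $g_i(J)$ subject to $J\cup\{v\}$ being $i$-free
\STATE $b_i(v)\leftarrow a_i(v)+g_i(J)-\delta_i(T_v^-)$ \hfill{\sl // the bid of color $i$}
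\STATE $Z\leftarrow$ the component of $v$ in $T[\{v\}\cup\{u\in J\,|\,\win(u)=i\}]$
\STATE $U\leftarrow\{u\in T_v\setminus Z\,|\,p(u)\in Z\}$
\STATE $\Pi(v,i)\leftarrow$ give color $i$ to $Z$, and color each $T_u$ ($u\in U$) as in
$\Pi(u,j)$, where $j$ maximizes $b_j(u)$ among the colors $j\neq i$
\ENDFOR
\STATE $\beta(v)\leftarrow\max_i b_i(v)$;\quad $\win(v)\leftarrow$ a color reaching this maximum
\STATE $\lambda(v)\leftarrow\max\{b_i(v)\,|\,i\neq\win(v)\}$
\STATE $\delta_i(v)\leftarrow\max\{0,\,b_i(v)-\lambda(v)\}$ for $i=1,\ldots,k$
\ENDFOR
\STATE Return $\Pi(r,\win(r))$ and $\lambda$.
\end{algorithmic}
\end{algorithm}

Steps 9 to 11 imply that $\delta_i(v)=\beta(v)-\lambda(v)$ if $i=\win(v)$, and $\delta_i(v)=0$
otherwise. Consequently, for every $v$ and $i$,
\begin{equation}\label{eq:bids}
\lambda(v)+\sum_j\delta_j(v)=\beta(v),\qquad \max_{j\neq i}b_j(v)=\beta(v)-\delta_i(v).
\end{equation}

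\begin{rmk}\label{rmk:step3}
Step 3 is a weighted hitting set problem. Put $q(u)=\max\{0,a_i(u)-\lambda(u)\}$ for $u\in T_v^-$,
and $q(v)=1+q(T_v^-)$. Let $S\subseteq T_v$ be a set of minimum weight $q(S)$ meeting all the
members of $\HH_i$ included in $T_v$. Since $T_v^-$ meets them all, $v\notin S$. One may then take
$J=\{u\in T_v^-\setminus S\,|\,q(u)>0\}$.
\end{rmk}

\begin{claim}\label{claim:W}
For all $v$ and $i$ we have $W_i(T_v^-)=\delta_i(T_v^-)$ and $W_i(T_v)=\delta_i(T_v)$. Hence
$\Phi(T_v^-)=\beta(T_v^-)$ and $\Phi(T_v)=\beta(T_v)$.
\end{claim}

\begin{proof}
We use induction from the leaves. By (H), a member of $\HH_i$ included in $T_v^-$ is included in
$T_u$ for some child $u$ of $v$. So $W_i(T_v^-)$ is the sum of $W_i(T_u)$ over the children, which
is $\delta_i(T_v^-)$.

By steps 3 and 4, the best gain of an $i$-free subset of $T_v$ containing $v$ is
$$a_i(v)-\lambda(v)+g_i(J)=\delta_i(T_v^-)+b_i(v)-\lambda(v).$$
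The best gain without $v$ is $\delta_i(T_v^-)$. The larger of the two is $\delta_i(T_v)$, by step
11. The formulas for $\Phi$ follow from (\ref{eq:bids}).
\end{proof}

\begin{claim}\label{claim:Pi}
$\Pi(v,i)$ is a valid partition of $T_v$ of value $b_i(v)+\beta(T_v^-)$. No valid partition of
$T_v$ giving color $i$ to $v$ has a larger value.
\end{claim}

\begin{proof}
We use induction again. Let $J,Z,U$ be the sets computed for $v$ and $i$, and let
$Z^-=Z\setminus\{v\}$. The sets $T_u$, $u\in U$, partition $T_v\setminus Z$. We prove three
affirmations.
\medskip

(A1) {\em $\Pi(v,i)$ is valid, and its value is $a_i(Z)-\delta_i(U)+\beta(T_v\setminus Z)$.}
\medskip

For $u\in U$, the vertices $u$ and $p(u)$ get different colors. By (H), a member of some $\HH_j$
whose vertices all have color $j$ therefore lies inside one set $T_u$, $u\in U$, or inside $Z$.
The first case is excluded by induction. In the second case $j=i$, but $Z\subseteq J\cup\{v\}$ is
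$i$-free. Finally, by induction and (\ref{eq:bids}), the partition used on $T_u$ has value
$\beta(T_u)-\delta_i(u)$.
\medskip

(A2) {\em The value of $\Pi(v,i)$ is at least $b_i(v)+\beta(T_v^-)$.}
\medskip

Let $u\in U$. By the definition of $Z$, either $u\notin J$ or $\win(u)\neq i$. In the first case
$J\cap T_u\subseteq T_u^-$, and in the second case $\delta_i(u)=0$. In both cases
Claim~\ref{claim:W} gives $g_i(J\cap T_u)\leq\delta_i(T_u^-)$. Since $Z^-\subseteq J$, we obtain
\begin{align*}
b_i(v)&\leq a_i(Z)-\lambda(Z^-)+\sum_{u\in U}\delta_i(T_u^-)-\delta_i(T_v^-)\\
&=a_i(Z)-\lambda(Z^-)-\delta_i(Z^-)-\delta_i(U)\\
&=a_i(Z)-\beta(Z^-)-\delta_i(U),
\end{align*}
where the last equality holds because color $i$ won all the vertices of $Z^-$. Adding
$\beta(T_v^-)=\beta(Z^-)+\beta(T_v\setminus Z)$ to both sides and using (A1) proves (A2).
\medskip

(A3) {\em A valid partition of $T_v$ with $v\in V_i$ has value at most $b_i(v)+\beta(T_v^-)$.}
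\medskip

By the choice of $J$ we have $g_i(V_i\setminus\{v\})\leq g_i(J)$. So the value is at most
$$a_i(v)+\lambda(T_v^-)+g_i(J)+\sum_{j\neq i}W_j(T_v^-).$$
By step 4 and Claim~\ref{claim:W}, this equals $b_i(v)+\Phi(T_v^-)=b_i(v)+\beta(T_v^-)$.
\end{proof}

\begin{thm}\label{thm:auction}
Consider an instance of {\sc Max Partition}, given with a common host tree of its families.
Algorithm Auction returns integer prices and a valid partition of value $\Phi(V)$, which is
therefore optimal. It solves $kn$ weighted hitting set problems, and its other steps take
polynomial time.
\end{thm}

\begin{proof}
By Claim~\ref{claim:Pi}, $\Pi(v,\win(v))$ has value $\beta(T_v)$. For $v=r$ this is $\Phi(V)$ by
Claim~\ref{claim:W}, and optimality follows from (\ref{eq:weak}).

All the computed numbers are integers, and it remains to bound them. By Claim~\ref{claim:Pi},
$b_i(v)$ is the value of $\Pi(v,i)$ minus the values of $\Pi(u,\win(u))$ over the children $u$ of
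$v$. Hence bids and prices have absolute value at most $2n\max_{j,u}|a_j(u)|$.
\end{proof}

\section{A class for which {\em Acyclic MFVS} is polynomially solvable}\label{sect:class}

\subsection{Properties of arboreal digraphs}

To run the auction on a digraph, we need a host tree and a way to perform step 3, both without
listing the cycles. The arguments in this subsection adapt known techniques.

The host tree is found by the elimination procedure used for acyclic hypergraphs~\cite{BFMY}. Say
that $v$ is {\em tied} to $u\neq v$ if every cycle through $v$ contains $u$. Let $G/v$ be obtained
by deleting $v$ and adding each missing arc $xy$ such that $xv,vy\in E$ and $x\neq y$.

\begin{claim}\label{claim:tree}
If $v$ is tied to some vertex, then $G$ is arboreal iff $G/v$ is. One can decide in polynomial
time whether a digraph is arboreal, and if so find a host tree. Reducible flow graphs are arboreal.
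\end{claim}

\begin{proof}
Let $v$ be tied to $u$. A cycle of $G/v$ uses at most one added arc. Otherwise two of its segments
between added arcs would give two cycles of $G$ sharing only $v$, and one of them would avoid $u$.
Thus the cycles of $G/v$ are exactly the sets $C\setminus\{v\}$ of size at least two, where $C$ is
a cycle of $G$.

It follows that a host tree of $G/v$ becomes a host tree of $G$ when $v$ is attached to $u$ as a
leaf. Conversely, let $T$ be a host tree of $G$, and $vw$ the first edge of its path from $v$ to
$u$. Every cycle through $v$ contains $w$, so contracting $vw$ into $w$ gives a host tree of $G/v$.

An arboreal digraph with $n\geq 2$ has a tied vertex, namely any leaf of a host tree. Moreover,
$v$ is tied to $u$ iff $v$ lies on no cycle of $G-u$, which is easy to test. Eliminating tied
vertices one by one thus gives the algorithm.

Finally, a reducible flow graph can be shrunk to a single vertex by repeatedly collapsing a vertex
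$v$ into its unique predecessor $u$~\cite{HU}. At such a step $v$ is tied to $u$, and the
resulting graph is $G/v$.
\end{proof}

Any proper 2-coloring of a host tree is a 2-dicoloring. The algorithm of~\cite{Rusu} for reducible
flow graphs, which 2-colors a tree of blocks, rests on the same idea.

The next claim says that arboreal digraphs are {\em weightable} in the sense studied
in~\cite{BCS}. In a reducible flow graph, one may simply give weight 1 to the back arcs and weight
0 to the others.

\begin{claim}\label{claim:omega}
For an arboreal digraph, one can compute in polynomial time a function $\omega:E\to\mathbb{Z}$
whose sum over the arcs of every cycle is $1$.
\end{claim}

\begin{proof}
For $v\neq r$, let $K_v$ be the strong component of $G-p(v)$ containing $v$. Then
$K_v\subseteq T_v$. Otherwise some cycle inside $K_v$ would meet both $T_v$ and its complement
while avoiding $p(v)$, contradicting (H).

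Let us count the arcs of a cycle $C$ that leave $K_v$. If $p(v)\notin C$, then $C$ lies in one
strong component of $G-p(v)$, and there is none. If $p(v)\in C$ and $v\notin C$, then $C$ avoids
$T_v$ by (H), and again there is none. If $C$ contains both $v$ and $p(v)$, then the path $C-p(v)$
meets $K_v$ in a non-empty set of consecutive vertices, and there is exactly one.

Define $\omega(e)=1-|\{v\neq r\,|\, e \hbox{ leaves } K_v\}|$. Its sum over $C$ is $|C|$ minus the
number of edges of the tree $T[C]$, that is, $1$.
\end{proof}

Such a weighting allows us to use circulations and potentials, as Seb\H{o}~\cite{Sebo} does for
cyclically ordered digraphs.

\begin{claim}\label{claim:pack}
Let $G$ be an induced subgraph of an arboreal digraph, and $q:V\to\mathbb{Z}_{\geq 0}$. The minimum
weight $q(S)$ of a FVS equals the maximum size of a multiset $\cC$ of cycles with $d_\cC\leq q$.
Given $\omega$, an optimal $S$ is found with one minimum cost circulation.
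\end{claim}

\begin{proof}
Maximize $\sum_e\omega(e)f(e)$ over the circulations $f\geq 0$ in which at most $q(u)$ units leave
each vertex $u$. The dual program minimizes $\sum_u q(u)y(u)$ subject to $y\geq 0$ and
$$y(u)\geq\omega(uv)+\pi(v)-\pi(u)\qquad(uv\in E).$$
After the usual splitting of the vertices, this is a minimum cost circulation problem with integer
data. So both programs have integer optimal solutions, computable in polynomial time.

The circulation $f$ decomposes into a multiset $\cC$ of cycles with $d_\cC\leq q$, and
$|\cC|=\sum_e\omega(e)f(e)$ by Claim~\ref{claim:omega}. Summing the dual constraints along a cycle
$C$ gives $y(C)\geq 1$. Thus $S=\{u\,|\,y(u)\geq 1\}$ is a FVS, and
$q(S)\leq\sum_u q(u)y(u)=|\cC|$. The reverse inequality holds for every FVS and every such
multiset.
\end{proof}

\subsection{The algorithm and the min-max theorem}

From now on in this section, each $\HH_i$ is the family of all the cycles of $G$, unless stated
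otherwise.

\begin{thm}\label{thm:algo}
On arboreal digraphs, {\sc Max Dicoloring} is solvable in polynomial time, using $kn$ minimum cost
circulations. In particular, {\sc Acyclic MFVS} is polynomially solvable on reducible flow graphs.
\end{thm}

\begin{proof}
Compute $T$ and $\omega$ by Claims~\ref{claim:tree} and~\ref{claim:omega}, and apply
Theorem~\ref{thm:auction}. By Remark~\ref{rmk:step3}, step 3 asks for a minimum weight FVS of
$G[T_v]$, which Claim~\ref{claim:pack} provides.
\end{proof}

The $k$-dicolorings of $G$ are the integer solutions of the system
\begin{equation}\label{eq:P}
x_i(v)\geq 0,\qquad \sum_{j=1}^k x_j(v)=1,\qquad x_i(C)\leq |C|-1,
\end{equation}
written for all colors $i$, vertices $v$ and cycles $C$. For $k=2$, substituting $x_2=1-x_1$ gives
(\ref{eq:two}).

\begin{thm}\label{thm:tdi}
If $G$ is arboreal and $k\geq 2$, then system (\ref{eq:P}) is totally dual integral and describes
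the convex hull of the $k$-dicolorings of $G$.
\end{thm}

\begin{proof}
Fix integer values $a_i$. An integer solution of the dual program consists of a function
$\mu:V\to\mathbb{Z}$ and multisets $\cC_1,\ldots,\cC_k$ of cycles such that
$\mu+d_{\cC_i}\geq a_i$ for all $i$. Its cost is
\begin{equation}\label{eq:cost}
\mu(V)+\sum_i\sum_{C\in\cC_i}(|C|-1)=\mu(V)+\sum_i\bigl(d_{\cC_i}(V)-|\cC_i|\bigr).
\end{equation}

Let $\lambda$ be the prices of Theorem~\ref{thm:auction}, and $q_i=\max\{0,a_i-\lambda\}$. Then
$W_i(V)$ equals $q_i(V)$ minus the minimum $q_i$-weight of a FVS. By Claim~\ref{claim:pack}, there
is a multiset $\cC_i$ with $d_{\cC_i}\leq q_i$ and $W_i(V)=q_i(V)-|\cC_i|$. Put
$$\mu=\lambda+\sum_j(q_j-d_{\cC_j}).$$
All the terms of the sum are non-negative, so $\mu+d_{\cC_i}\geq\lambda+q_i\geq a_i$. The cost
(\ref{eq:cost}) is $\lambda(V)+\sum_i(q_i(V)-|\cC_i|)=\Phi(V)$, which by
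Theorem~\ref{thm:auction} is the value of a dicoloring.

Hence, for every integer objective, both the primal and the dual program have integer optimal
solutions. As each vertex of the polytope is the only optimum of some integer objective, all the
vertices are integer.
\end{proof}

We can now answer the first question of the Introduction. If $\cB$ is required to be empty, the
maximum below is the number of disjoint cycles in the Frank--Gy\'arf\'as theorem.

\begin{cor}\label{cor:minmax}
If $G$ is arboreal, then
$$\fa(G)=\max\Bigl(|\cA|-\sum_{C\in\cB}(|C|-1)\Bigr),$$
where $\cA$ and $\cB$ range over the multisets of cycles such that $d_\cA(v)\leq d_\cB(v)+1$ for
every vertex $v$.
\end{cor}

\begin{proof}
Write $\|\cB\|=\sum_{C\in\cB}(|C|-1)$. For an acyclic FVS $S$ and any such pair,
$|\cA|\leq d_\cA(S)\leq |S|+d_\cB(S)\leq |S|+\|\cB\|$.

Conversely, take an optimal integer dual solution for $k=2$, $a_1=-1$, $a_2=0$. Let $\cB=\cC_1$,
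$\cA=\cC_2$ and $e=\max\{0,d_\cA-d_\cB-1\}$. The dual constraints say that $\mu\geq e-d_\cA$. The
cost (\ref{eq:cost}) is $-\fa(G)$, and therefore $\fa(G)\leq|\cA|-e(V)-\|\cB\|$. As long as some
vertex $v$ has $d_\cA(v)>d_\cB(v)+1$, remove from $\cA$ a cycle through $v$. At most $e(V)$ cycles
are removed, and the resulting pair reaches $\fa(G)$.
\end{proof}

\begin{ex}\label{ex:flower}
To {\em attach a petal} to a vertex $u$ is to add a 3-cycle formed by $u$ and two new vertices.
Attach $M\geq 1$ petals to each vertex of a central 3-cycle. This reducible flow graph has a FVS
of size 3. Two central vertices, together with one new vertex from each petal of the third, form
an acyclic FVS of size $M+2$. To certify that it is minimum, let $\cA$ consist of the $3M$ petals
and $\cB$ of $M-1$ copies of the central cycle. The bound is $3M-2(M-1)=M+2$.
\end{ex}

\begin{rmk}\label{rmk:balanced}
Take the layers $\{s\},\{u,u'\},\{v,v'\},\{w,w'\}$, with all the arcs from each layer to the next
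one, cyclically. This flow graph is reducible. Its induced cycles $suvw'$, $su'vw$ and $suv'w$
meet $\{u,v,w\}$ in the three edges of a triangle. Its cycle hypergraph is thus not balanced, and
\cite{CC} does not apply.
\end{rmk}

\begin{rmk}
By Claim~\ref{claim:omega}, the cycle inequalities for color $i$ say that the arc lengths
$1-x_i(u)-\omega(uv)$ create no negative cycle. This holds iff there is a potential $\pi_i$ with
$\pi_i(v)-\pi_i(u)\leq 1-x_i(u)-\omega(uv)$ for all $uv\in E$. The polytope of
Theorem~\ref{thm:tdi} thus has an extended formulation of size $O(k(n+m))$.
\end{rmk}

\subsection{Integer decompositions}

We now show that every integer point of $N$ times this polytope is a sum of $N$ dicolorings. This
is the integer decomposition property of Baum and Trotter~\cite{BT}. We first treat each color on
its own, and then align the colors. Let $[N]=\{1,\ldots,N\}$.

\begin{claim}\label{claim:one}
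Let $G$ be arboreal, and let $x:V\to\{0,\ldots,N\}$ satisfy $x(C)\leq N(|C|-1)$ for all cycles $C$.
Then there are $N$ acyclic sets such that each vertex $u$ lies in exactly $x(u)$ of them.
\end{claim}

\begin{proof}
Let $y=N-x$, so that $y(C)\geq N$ for all cycles. The arc lengths $y(u)-N\omega(uv)$ create no
negative cycle. Hence there is an integer potential with $\pi(v)\leq\pi(u)+y(u)-N\omega(uv)$ for
all $uv\in E$. For $t\in[N]$, let $I_t$ be the set of vertices $u$ such that the interval
$[\pi(u),\pi(u)+y(u))$ contains no integer congruent to $t$ modulo $N$. Each $u$ lies in
$N-y(u)=x(u)$ of these sets.

Fix $t$ and put $h(z)=\lceil (z-t)/N\rceil$. For $u\in I_t$ we have $h(\pi(u)+y(u))=h(\pi(u))$, and
so $h(\pi(v))\leq h(\pi(u))-\omega(uv)$ for each arc $uv$. Summing along a cycle inside $I_t$ would
give $0\leq -1$.
\end{proof}

The alignment works on any hypertree. It exchanges the parts of two sets that lie in a subtree, an
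operation also used on transversals, for another purpose, in~\cite{BINT}.

\begin{claim}\label{claim:align}
Let $\HH_1,\ldots,\HH_k$ be any families with a common host tree. Suppose that, for each $i$, there
are $i$-free sets $I^i_1,\ldots,I^i_N$ containing each $v$ exactly $x_i(v)$ times, and that
$\sum_i x_i(v)=N$ for all $v$. Then the sets can be chosen so that $(I^1_t,\ldots,I^k_t)$ is a
partition of $V$ for every $t\in[N]$.
\end{claim}

\begin{proof}
Call a vertex {\em settled} if, for every $t$, it lies in exactly one of $I^1_t,\ldots,I^k_t$. We
settle the root by renumbering the sets of each color. We then treat the other vertices, fathers
before children. To settle $v$, we modify the sets only inside $T_v$, so that the vertices treated
earlier remain settled. Define
$$B_i=\{t\,|\,v\in I^i_t\},\qquad A_i=B_i\cup\{t\,|\,p(v)\notin I^i_t\}.$$
We have $|A_i|\geq|B_i|=x_i(v)$. Since $p(v)$ is settled, $A_i\cup A_j=[N]$ whenever $i\neq j$. By
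Hall's theorem, $[N]$ has a partition into sets $Q_i\subseteq A_i$ with $|Q_i|=x_i(v)$.

Choose a permutation $\sigma_i$ of $[N]$ that maps $Q_i$ onto $B_i$ and fixes each element of
$Q_i\cap B_i$. For all $i$ and $t$ simultaneously, replace $I^i_t$ by
$$(I^i_t\setminus T_v)\cup(I^i_{\sigma_i(t)}\cap T_v).$$
This preserves all the numbers $x_i(u)$. The new set contains $v$ iff $t\in Q_i$, so $v$ is
settled.

It remains to see that the new set is $i$-free. If it contains both $v$ and $p(v)$, then
$t\in Q_i\subseteq A_i$ and $p(v)\in I^i_t$. Hence $t\in B_i$, so $\sigma_i(t)=t$ and the set has
not changed. Otherwise, by (H), a member of $\HH_i$ included in it would lie inside $T_v$ or
outside $T_v$, and thus inside one of the old sets. This is impossible.
\end{proof}

\begin{thm}\label{thm:idp}
Let $G$ be arboreal, $k\geq 2$ and $N\geq 1$. Let $x_i(v)$ be non-negative integers with
$\sum_i x_i(v)=N$ for every $v$. There exist $N$ $k$-dicolorings that give each color $i$ to each
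vertex $v$ exactly $x_i(v)$ times iff $x_i(C)\leq N(|C|-1)$ for all colors $i$ and cycles $C$.
\end{thm}

\begin{proof}
Each dicoloring uses a color at most $|C|-1$ times on $C$, so the condition is necessary. For
sufficiency, apply Claim~\ref{claim:one} to each $x_i$, and then Claim~\ref{claim:align}.
\end{proof}

\section{Obstructions and hardness results}\label{sect:hard}

\subsection{Digraphs without prices}

Call $G$ {\em priceable} if, for any three families $\HH_1,\HH_2,\HH_3$ of cycles of $G$ and any
integer values, some valid partition of $V$ and some real prices give equality in (\ref{eq:weak}).

A {\em butterfly minor} of $G$ is obtained from a subgraph by repeatedly contracting an arc that is
the only one leaving its tail or the only one entering its head, and discarding loops and multiple
arcs. A {\em bicycle} is an undirected cycle $v_1\ldots v_\ell$, $\ell\geq 3$, with each edge
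replaced by a digon. The digraph $A_4$ has vertex set $\mathbb{Z}_4$, and arcs from each $j$ to
$j+1$ and $j+2$.

\begin{claim}[\cite{Wie}]\label{claim:wie}
A digraph that is not arboreal has a bicycle or $A_4$ as a butterfly minor.
\end{claim}

(It is enough to know this for strongly connected digraphs, since host trees of the strong
components can be joined arbitrarily.)

\begin{thm}\label{thm:converse}
A digraph is arboreal iff all its butterfly minors are priceable.
\end{thm}

\begin{proof}
Deleting an arc preserves a host tree. Deleting an isolated vertex and performing a butterfly
contraction both amount to replacing $G$ by $G/v$ for a tied vertex $v$. By
Claim~\ref{claim:tree}, butterfly minors of arboreal digraphs are arboreal, and by
Theorem~\ref{thm:auction} they are priceable. By Claim~\ref{claim:wie}, it remains to show that
bicycles and $A_4$ are not priceable.

Suppose that each $x_i$ is the average of the incidence vectors of two $i$-free sets, and that
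$x_1+x_2+x_3=1$. As in (\ref{eq:weak}), $\sum_{i,v}a_i(v)x_i(v)\leq\Phi(V)$ for all values and
prices. If the digraph is priceable, no integer objective separates $x$ from the valid partitions,
so $x$ is a convex combination of them. Any partition occurring in this combination has two
properties:
\begin{itemize}
\item it gives color $i$ to $v$ only if $x_i(v)>0$;
\item it gives color $i$ to exactly $|C|-1$ vertices of each $C\in\HH_i$ with $x_i(C)=|C|-1$.
\end{itemize}
In each case below, $x_i(C)=|C|-1$ for all $C\in\HH_i$, and no partition has these properties. In
the first two cases each non-empty family forms a path, so the support of each $x_i$ does split
into two $i$-free sets.

{\bf Case 1: a bicycle with $\ell$ odd.} Let $\HH_2=\{v_\ell v_1\}$, let $\HH_1$ contain the other
digons, and let $\HH_3=\emptyset$. Take $x_1=x_2=\frac12$. The partition would be a proper
2-coloring of an odd cycle.

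{\bf Case 2: a bicycle with $\ell$ even.} Let $\HH_1=\{v_1v_2\}$, $\HH_2=\{v_2v_3\}$, and let
$\HH_3$ contain the other digons. Put weight $\frac12$ on colors $1,2$ at $v_2$, on colors $2,3$ at
$v_3$, and on colors $1,3$ elsewhere. Color 3 alternates along the path $v_3\ldots v_\ell v_1$,
which has an even number of edges. So either both or none of $v_1,v_3$ have color 3. If both do,
$v_2$ needs both colors 1 and 2. If none does, they have colors 1 and 2, and no color is left for
$v_2$.

{\bf Case 3: $A_4$.} Let $\HH_1=\{\{3,0,1\},\{1,2,3\}\}$, $\HH_2=\{\{0,2\}\}$ and
$\HH_3=\emptyset$. Let $x_1$ be the average of $\{1,3\}$ and $\{0,1,2\}$, and $x_2$ the average of
$\{0,3\}$ and $\{2\}$. Vertex 1 has color 1, and then $0,2,3$ need pairwise different colors among
1 and 2.
\end{proof}

\subsection{One arc away from a reducible flow graph}

The paths for clauses and for opposite literals in the next proof are those of Harutyunyan, Lampis
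and Melissinos~\cite[Theorem~2]{HLM}. We change the way colors are imposed, so that only one arc
violates reducibility.

\begin{thm}\label{thm:hard}
For every $\varepsilon\in(0,1)$, it is NP-hard to approximate {\sc Acyclic MFVS} within
$n^{1-\varepsilon}$. This holds even for oriented graphs that are given with an acyclic FVS and
that become reducible flow graphs when one given arc is deleted.
\end{thm}

\begin{proof}
Given an instance of {\sc 3-SAT}, we first build an oriented graph $G_0$ in which some vertices are
marked {\em in} or {\em out}.
\begin{itemize}
\item Create $s,s'$ marked in, $t$ marked out, and the arcs $st$, $ts'$, $ss'$.
\item For each clause, create unmarked vertices $o_1,o_2,o_3$ for its literal occurrences, the
positive ones first. Add a path $s'o_1fo_2f'o_3s$, where $f,f'$ are new and marked in.
\item For each positive occurrence $o$ and negative occurrence $o'$ of the same variable, add a
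path $oho'$, where $h$ is new and marked out.
\item Add an arc from $t$ to each positive occurrence, and from each negative occurrence to $t$.
\end{itemize}
In $G_0-\{s,t\}$, the vertex $s'$ has no predecessor and no path leads from a negative occurrence
to a positive one. Hence this graph is acyclic.

Attach one petal to each vertex marked out, and mark its two new vertices in. Let $n_0$ be the
number of vertices so far, $c=\lceil 3/\varepsilon\rceil$ and $M=n_0^c$. The graph $G$ is obtained
by attaching $M$ petals, with unmarked new vertices, to each vertex marked in. Every cycle of $G$
is a petal or a cycle of $G_0$.
\medskip

(B1) {\em $G-ss'$ is a reducible flow graph with source $s$, and an acyclic FVS of $G$ is known.}
\medskip

In $G-ss'$, collapse the petals into their attachment vertices, the most recent ones first. Then
collapse the vertices of $G_0-\{s,t\}$ into $t$ in topological order, and finally $t$ into $s$.
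Each vertex has a unique predecessor when it is collapsed. For the second part, $\{s,t\}$ is an
acyclic FVS of $G_0$. Extend it by placing the new vertices of each petal on the side opposite to
its attachment vertex.
\medskip

(B2) {\em $G_0$ has an acyclic FVS respecting the marks iff the formula is satisfiable.}
\medskip

Let $S$ contain the vertices marked in and avoid those marked out. A cycle inside $S$ avoids $t$,
so it passes through $s$, then $s'$, and follows a clause path. A cycle outside $S$ avoids $s$, so
it passes through $t$ and has the form $toho'$. Thus $S$ is an acyclic FVS iff the occurrences
outside $S$ meet every clause and include no two opposite literals.
\medskip

(B3) {\em If the formula is satisfiable then $\fa(G)\leq n_0$. Otherwise $\fa(G)\geq M$.}
\medskip

In the first case, take the set given by (B2) and add the remaining vertices marked in. Every petal
then has a vertex on each side. In the second case, let $S$ be an acyclic FVS of $G$. If $S$
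contained all the vertices marked in, it would avoid those marked out because of their petals,
contradicting (B2). So $S$ misses a vertex marked in, and contains a new vertex from each of the
$M$ petals attached to it.
\medskip

Finally, $n\leq n_0(2M+1)\leq n_0^{c+2}$ and $(c+2)(1-\varepsilon)+1<c$. Hence
$n^{1-\varepsilon}n_0<M$, and an approximation within $n^{1-\varepsilon}$ would decide
satisfiability.
\end{proof}

It is asked in~\cite{Rusu} whether {\sc Acyclic MFVS} is polynomial on the digraphs that have an
acyclic FVS, called LR-digraphs there. Theorem~\ref{thm:hard} shows that it is not, unless P $=$ NP.

\section{Conclusion}\label{sect:concl}

On reducible flow graphs, and on all digraphs of directed treewidth at most one, a minimum acyclic
FVS can be much larger than a minimum FVS. Nevertheless the polynomial algorithm, the min-max
theorem and the integer decomposition property all survive the acyclicity requirement, and they
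extend to any number of colors. One additional arc is enough to make the optimum inapproximable.

Several questions remain. For which digraphs does system (\ref{eq:P}) have only integer vertices?
Theorem~\ref{thm:converse} does not settle this, since it lets each color have its own forbidden
cycles. For instance, the minimal cycles of $A_4$ are two disjoint digons, so (\ref{eq:P}) is
integral for $A_4$. Can the $kn$ circulations of Theorem~\ref{thm:algo} be replaced by $O(k)$ of
them? And is there, for unweighted {\sc Acyclic MFVS} on reducible flow graphs, an algorithm as
fast as Shamir's?

\end{document}
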